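# Limits of Communication Scheduling in ADMM-based Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm CEADMM of Zhou and Li saves communication by contacting the server once every $k_0$ iterations. We ask how much can be saved when the communication times are chosen freely. Let $\kappa$ be the condition number, and let $D$ be the ratio of the clients' second-order dissimilarity to the strong convexity constant. Evenly spaced times need order $\sqrt\kappa$ rounds per digit of accuracy, however similar the clients are. Communicating three times in a row and then pausing needs only $O(D)$. Our main results limit any further gain when $\kappa\ge D^2$. Every schedule, with every constant penalty, needs $D^{2/3-o(1)}$ rounds per digit, so none attains the optimal order $\sqrt D$ of accelerated methods. Moreover, $D^{1-o(1)}$ rounds are needed unless some part of the schedule amplifies errors by a stretched exponential in $D$. Both bounds hold for least squares with two clients in the plane.

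## 1 Introduction

In federated learning, clients train a common model through a server, and communication is often the main expense. Zhou and Li [1] reduce this expense for the alternating direction method of multipliers (ADMM). In their algorithm CEADMM, clients update both their parameters and their multipliers at every iteration, while the server acts only at the times $\mathcal K=\{0,k_0,2k_0,\ldots\}$.

For penalties above twice the smoothness constant, they prove an $O(k_0/k)$ bound on the smallest squared gradient norm. Counted in rounds, this bound does not improve with $k_0$, although their experiments show fewer rounds for larger $k_0$. Two questions follow. Can the local updates provably save rounds for a better choice of $\mathcal K$ and of the penalty? If so, can they make CEADMM optimal?

### 1.1 Related work

**(a) ADMM with local updates.** The evenly spaced schedule of [1] is kept in its successor FedADMM [2], which has since been combined with inertia [3]. For $k_0=1$ one recovers standard ADMM. Its complexity is of order $\sqrt\kappa\ln(1/\varepsilon)$ for smooth, strongly convex clients, and this is tight [4, 5]. We know of no earlier lower bound specific to CEADMM that covers arbitrary communication times.

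**(b) Second-order similarity.** Arjevani and Shamir [6] proved that a broad class of methods, including CEADMM, needs $\Omega(\sqrt D\ln(1/\varepsilon))$ rounds. This order is attained by accelerated methods [7, 8]. The unaccelerated method DANE [9] needs $O(D\ln(1/\varepsilon))$ rounds [10]. Our upper bound borrows from this work: the first local step of each burst approximates a DANE step, and we use convexity as in [10]. Recent lower bounds for particular algorithms under similarity concern local SGD [11] and SCAFFOLD [12].

**(c) Acceleration by scheduling.** Gradient descent can be accelerated by its stepsize schedule alone, fully on quadratics [13] and partly on general convex functions [14]. Limits to this are studied in [15], and non-acceleration of the heavy-ball method in [16]. For the communication schedule of CEADMM, we find an obstruction already on quadratics. We follow the classical approach of viewing the error as a polynomial in a problem parameter, and we use the standard Chebyshev and Poisson inequalities.

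### 1.2 Our contributions

I) Evenly spaced rounds cannot exploit similarity. For every $k_0$ and every penalty, the worst-case contraction factor per round is at least $1-2/\sqrt\kappa$ (Theorem 3.1).

II) The same updates, run with $\mathcal K=\{0,1,2\}+\{0,k_0,2k_0,\ldots\}$, reach accuracy $\varepsilon$ in $O(D\ln(1/\varepsilon))$ rounds, independently of $\kappa$ (Theorem 3.2).

III) No schedule is optimal. For CEADMM, the exponent $1/2$ in the lower bound of [6] rises to $2/3-o(1)$ (Theorem 4.1). For schedules without very large transients it rises to $1-o(1)$ (Theorem 4.2). Among those, bursts of three rounds therefore have the best possible exponent.

### 1.3 Organization and notation

Section 2 describes the problems and the algorithm. Section 3 treats periodic schedules, and Section 4 treats arbitrary ones. Section 5 concludes, and all proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm, $[m]:=\{1,\ldots,m\}$ and $t^+:=\max\{t,0\}$.

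## 2 Federated Learning and Scheduled CEADMM

### 2.1 Problem class

We minimize $f:=\sum_{i=1}^m w_if_i$ over $\mathbb R^n$, where $w_i>0$ and $\sum_iw_i=1$. Fix $0<\mu\le\delta\le L$ and put
$$\kappa:=L/\mu,\qquad D:=\delta/\mu .$$

**Assumption 2.1.** Every $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with minimizer $x^*$. Moreover, for all $x,x'$,
$$\sum_{i=1}^m w_i\big\|\nabla(f_i-f)(x)-\nabla(f_i-f)(x')\big\|^2\le\delta^2\|x-x'\|^2. \tag{2.1}$$

Condition (2.1) is the usual second-order dissimilarity [8, 10]. Under Assumption 2.1, restarting the accelerated method of [8] for convex clients takes $O(\sqrt D\ln(1/\varepsilon))$ rounds.

Our main lower bounds use two examples, both with $m=n=2$ and $w_1=w_2=1/2$.

**Example 2.1 (Identical clients).** Let $f_1(x)=f_2(x)=\frac\mu2\|x\|^2$.

**Example 2.2 (One sample per client).** Suppose $\kappa\ge D^2$. For
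$$4/D\le\nu\le1,\qquad \nu/D\le\alpha\le\nu^2/2, \tag{2.2}$$
let $\lambda:=\delta/\nu$ and
$$f_i(x):=\tfrac\lambda2\langle n_i,x\rangle^2,\qquad n_i:=\big(\sqrt\alpha,\,(-1)^i\sqrt{1-\alpha}\big).$$
Then $\lambda\le L$ and $\nabla^2f=\lambda\,\mathrm{diag}(\alpha,1-\alpha)\succeq\mu I$. Also $\|\nabla^2f_i-\nabla^2f\|=\lambda\sqrt{\alpha(1-\alpha)}\le\delta$. Hence Assumption 2.1 holds.

### 2.2 Algorithmic framework

A *schedule* is an infinite set $\mathcal K$ of nonnegative integers containing $0$. The following algorithm is CEADMM [1, Algorithm 3] with a general schedule and penalties $\sigma_i=w_i\sigma$.

> **Algorithm 1: CEADMM with schedule $\mathcal K$ and penalty $\sigma>0$**
>
> Initialize $x_i^0=x^0$ and $\pi_i^0=-w_i\nabla f_i(x^0)$ for $i\in[m]$. For $k=0,1,2,\ldots$ do:
>
> *Global aggregation.* If $k\in\mathcal K$, communicate and set $y^{k+1}=\sum_i(w_ix_i^k+\pi_i^k/\sigma)$. Otherwise set $y^{k+1}=y^k$.
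>
> *Local update.* Every client computes
> $$x_i^{k+1}=\operatorname*{argmin}_x\ w_if_i(x)+\langle\pi_i^k,x\rangle+\tfrac{w_i\sigma}2\|x-y^{k+1}\|^2,$$
> $$\pi_i^{k+1}=\pi_i^k+w_i\sigma(x_i^{k+1}-y^{k+1}).$$

The initialization needs no communication, and it ensures that a run started at $x^*$ stays there. The local optimality conditions give $\pi_i^k=-w_i\nabla f_i(x_i^k)$ for all $k$. Therefore
$$x_i^{k+1}+\nabla f_i(x_i^{k+1})/\sigma=y^{k+1}+\nabla f_i(x_i^k)/\sigma. \tag{2.3}$$

### 2.3 Worst-case error

Number the communication rounds $t=1,2,\ldots$. Let $y_t$ be the point broadcast in round $t$, and let $K_t\ge1$ be the number of local updates between rounds $t$ and $t+1$.

**Definition 2.1.** A *run on the window* $(s,t]$ initializes Algorithm 1 just before round $s+1$ and follows the schedule until round $t$. Its *error ratio* is $\|y_t-x^*\|/\|x^0-x^*\|$. We denote by $E(s,t)$ the supremum of this ratio over all problems satisfying Assumption 2.1 and all $x^0\ne x^*$.

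Thus $E(0,R)$ is the worst-case relative error after $R$ rounds. For $s>0$, the quantity $E(s,t)$ measures how much an error made during the run can later grow. The schedule and the penalty may depend on $\mu,\delta,L$ and $R$, but they are fixed before the problem is chosen.

## 3 Periodic Schedules

### 3.1 Evenly spaced rounds

We begin with the schedule of [1].

**Theorem 3.1.** *Let $\kappa>4$ and $\mathcal K=\{0,k_0,2k_0,\ldots\}$. For every $k_0\ge1$ and every $\sigma>0$,*
$$\limsup_{R\to\infty}E(0,R)^{1/R}\ge1-2/\sqrt\kappa .$$

The proof uses clients with arbitrarily small dissimilarity. For $k_0=1$, the result is essentially the known tightness of the ADMM rate [5].

### 3.2 Bursts of three rounds

During a long pause, each $x_i$ approaches the last broadcast $y$, and each $\pi_i$ approaches $-w_i\nabla f_i(y)$. The next aggregation is then close to a gradient step, which is unstable for small $\sigma$. Two further rounds, performed immediately, remove this instability.

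**Theorem 3.2.** *Let $\sigma\ge4\delta$, let $k_0\ge3+(1+L/\sigma)\ln(48\kappa)$ be an integer, and let $\mathcal K=\{0,1,2\}+\{0,k_0,2k_0,\ldots\}$. Then:*

*i) $E(0,3j)\le\big(1-\mu/(4\sigma)\big)^j$ for all $j\ge1$.*

*ii) $E(s,t)\le4(1+L/\sigma)^8$ for all $s<t$.*

With $\sigma=4\delta$, relative error $\varepsilon$ is reached in $3\lceil16D\ln(1/\varepsilon)\rceil$ rounds. For bounded $D$, this improves on every evenly spaced schedule by a factor of order $\sqrt\kappa$.

## 4 Arbitrary Schedules

One might hope to reach $\sqrt D$ by taking $\sigma\ll\delta$ and varying the lengths of bursts and pauses, in the manner of Chebyshev stepsizes. The next two theorems rule this out.

### 4.1 A lower bound for all schedules

**Theorem 4.1.** *For every $\eta\in(0,1/2)$ there is $D_\eta$ with the following property. If $D\ge D_\eta$ and $\kappa\ge D^2$, then for every schedule, every $\sigma>0$ and every $R\ge1$,*
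$$E(0,R)\ge\exp\big(-R/D^{2/3-\eta}\big).$$
*The bound is witnessed by Example 2.1 or Example 2.2.*

Relative error $\varepsilon$ therefore requires at least $D^{2/3-\eta}\ln(1/\varepsilon)$ rounds, however much local work is done.

### 4.2 The sharp exponent for stable schedules

**Theorem 4.2.** *For every $\eta\in(0,1/2)$ there are $c>0$ and $D_\eta$ with the following property. If $D\ge D_\eta$ and $\kappa\ge D^2$, then for every schedule, every $\sigma>0$ and every $R\ge1$, at least one of the following holds.*

*i) $E(0,R)\ge\frac12\exp\big(-R/D^{1-\eta}\big)$, witnessed by Example 2.1 or Example 2.2.*

*ii) For some instance of Example 2.2, a run on some window $(s,t]\subseteq(0,R]$ has error ratio greater than $\exp(D^c)$.*

**Remark 4.1.** Example 2.2 satisfies Assumption 2.1 with $L$ replaced by $\delta^2/\mu$. By Theorem 3.2 ii), bursts with $\sigma=4\delta$ have error ratio at most $4(1+D/4)^8$ on it, for every window. They thus avoid alternative ii) for large $D$. Among schedules that avoid it, the optimal exponent of $D$ is exactly $1$.

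**Remark 4.2.** If $\kappa<D^2$, both theorems hold with $D$ replaced by $\sqrt\kappa$. To see this, restrict to problems with dissimilarity $\sqrt{\mu L}$.

The idea of the proofs is as follows. On Example 2.2, the error is a polynomial in $\alpha$ whose value at $0$ is $1$. Similarity controls this polynomial only on the short interval (2.2). For negative $\alpha$, the recursion has positive coefficients, so its growth can be compared across different curvatures $\lambda$. The Poisson inequality transfers bounds from the interval (2.2) to negative $\alpha$. Alternating these two steps shows that, for large $\lambda$, the polynomial grows too slowly to be small on the whole interval.

## 5 Conclusion

When clients are similar, the timing of communication changes the complexity of CEADMM from at least $\sqrt\kappa$ to $O(D)$ rounds per digit. It cannot bring the complexity down to $\sqrt D$, and bursts of three rounds have the best exponent among stable schedules.

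We have not shown that alternative ii) of Theorem 4.2 can be removed. If arbitrarily large transients are allowed, our results only place the best exponent between $2/3$ and $1$. The thresholds $D_\eta$ in our proofs are very large. Penalties that vary in time or are not proportional to the weights, schedules that adapt to the iterates, and the inexact method ICEADMM of [1] are not covered.

## 6 Appendix

Throughout the proofs, put
$$\gamma:=\mu/\sigma,\qquad\rho:=\delta/\sigma=\gamma D .$$
Suppose $f_i$ is quadratic. By (2.3), along an eigenvector of its Hessian with eigenvalue $\lambda$, a sequence of $K$ local updates multiplies $x_i-y$ by
$$d=\big(\lambda/(\lambda+\sigma)\big)^K. \tag{6.1}$$
On Example 2.1, an aggregation gives $y=(1-\gamma)x_i$. The subsequent updates then replace $x_i$ by $(1-\gamma(1-d))x_i$. Hence, for every schedule,
$$\gamma\le1/2\quad\Longrightarrow\quad E(0,R)\ge(1-\gamma)^R\ge e^{-2\rho R/D}. \tag{6.2}$$

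### 6.1 Proofs of the theorems in Section 3

#### 6.1.1 Proof of Theorem 3.1

If $\sigma\ge\sqrt{\mu L}$, the claim follows from the bound $(1-\gamma)^R$ in (6.2). So let $\sigma<\sqrt{\mu L}$.

Take two equally weighted scalar clients $f_i(x)=\lambda_ix^2/2$, with $\lambda_1=L$ and $\lambda_2=L-\tau$ for small $\tau\ge0$. Let $d_i$ be given by (6.1) with $K=k_0$, and put $c_i:=(1-\lambda_i/\sigma)/2\ne0$. Starting from $x^0=1$, we have
$$y_{t+1}=c^\top M^t\mathbf 1,\qquad M:=\mathrm{diag}(d)+(\mathbf 1-d)c^\top .$$

At $\tau=0$, the eigenvalues of $M$ are $d_1$ and $1-(L/\sigma)(1-d_1)$, and they are distinct. Either the second is at most $-1$, or $d_1>1-2\sigma/L$. In both cases, the spectral radius exceeds $1-2/\sqrt\kappa$. For small $\tau>0$, this bound persists and the eigenvalues remain real and distinct.

For such $\tau$ we have $d_1\ne d_2$. The entries
$$(M\mathbf 1)_i=1-(1-d_i)(\lambda_1+\lambda_2)/(2\sigma)$$
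then differ, so $\mathbf 1$ is not a right eigenvector. Also, $c^\top M$ equals $(c_1d_1,c_2d_2)$ plus a multiple of $c^\top$, so $c$ is not a left eigenvector. Both eigenvalues therefore occur in $c^\top M^t\mathbf 1$ with nonzero coefficients. Thus $\limsup_t|y_t|^{1/t}$ equals the spectral radius. ∎

#### 6.1.2 Proof of Theorem 3.2

Equip $(\mathbb R^n)^m$ with the inner product $\sum_iw_i\langle x_i,x_i'\rangle$. Let $P$ be the orthogonal projection onto the consensus vectors $(x,\ldots,x)$, and let $Q:=I-P$. Define
$$\Phi(X):=\frac1\sigma\sum_iw_i\big[f_i(x^*+x_i)-f_i(x^*)-\langle\nabla f_i(x^*),x_i\rangle\big].$$
This function is convex and $\beta$-smooth with $\beta:=L/\sigma$. It satisfies $\Phi(0)=0$ and $\nabla\Phi(0)=0$. For consensus vectors $a$, we have $\Phi(a)\ge\frac\gamma2\|a\|^2$, and the map $v(a):=Q\nabla\Phi(a)$ is $\rho$-Lipschitz by (2.1). Note that $\gamma\le\rho\le1/4$.

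Put $X^k:=(x_i^k-x^*)_i$, $Y^k:=(y^k-x^*)_i$, and
$$U^k:=\nabla\Phi(X^k),\qquad a_k:=PX^k,\qquad u_k:=QU^k,\qquad z_k:=a_k+u_k.$$
By (2.3),
$$X^{k+1}+U^{k+1}=Y^{k+1}+U^k. \tag{6.3}$$
If $k\in\mathcal K$, then $Y^{k+1}=P(X^k-U^k)$. In this case
$$X^{k+1}+U^{k+1}=z_k,\qquad PU^{k+1}=a_k-a_{k+1},\qquad QX^{k+1}=u_k-u_{k+1}. \tag{6.4}$$

So $z_k$ determines the next state. Let $\Delta$ denote differences between two runs. Monotonicity of $\nabla\Phi$ gives, for $k\in\mathcal K$,
$$\begin{aligned}\|\Delta z_{k+1}\|^2+\|\Delta z_k-\Delta z_{k+1}\|^2=\|\Delta X^{k+1}\|^2+\|\Delta U^{k+1}\|^2&\le\|\Delta z_k\|^2,\\ \|\Delta X^{k+1}-\Delta U^{k+1}\|&\le\|\Delta z_k\|.\end{aligned} \tag{6.5}$$
In particular, the maps from $z_0$ to $z_1$, $Y^2$ and $Y^3$ are nonexpansive and send $0$ to $0$.

**Lemma 6.1.** *If $u_0=v(a_0)$, then $\|Y^3\|\le(1-\gamma/3)\|a_0\|$.*

*Proof.* For $k=1,2$, let $m_k:=\|u_{k-1}-v(a_k)\|$. Monotonicity between $X^k$ and $a_k$, together with (6.4), gives $\langle u_{k-1}-u_k,u_k-v(a_k)\rangle\ge0$. Hence
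$$\|u_{k-1}-u_k\|^2+\|u_k-v(a_k)\|^2\le m_k^2. \tag{6.6}$$
Convexity gives $\langle U^k,X^k\rangle\ge\Phi(X^k)\ge\Phi(a_k)+\langle v(a_k),QX^k\rangle$. Substituting (6.4) and using $4\langle p,q\rangle\le\|p+q\|^2$, we get
$$\langle a_k,a_{k-1}-a_k\rangle\ge\Phi(a_k)-\langle u_k-v(a_k),u_{k-1}-u_k\rangle\ge\tfrac\gamma2\|a_k\|^2-\tfrac14m_k^2. \tag{6.7}$$

Let $s:=\|a_1-a_0\|$, so that $m_1\le s/4$. By (6.5) and (6.6),
$$\|a_2-a_1\|\le\|z_1-z_0\|\le\sqrt{17/16}\,s,\qquad m_2\le m_1+\tfrac14\|a_2-a_1\|\le0.51s.$$
Since $Y^3=2a_2-a_1$, inequality (6.7) yields
$$\begin{aligned}\|Y^3\|^2&=\|a_0\|^2-s^2-2\langle a_1,a_0-a_1\rangle-4\langle a_2,a_1-a_2\rangle\\&\le\|a_0\|^2-s^2-\gamma\|a_1\|^2+\tfrac12m_1^2+m_2^2\\&\le\|a_0\|^2-\tfrac12s^2-\gamma\|a_1\|^2.\end{aligned}$$
By Cauchy–Schwarz, $\frac12s^2+\gamma\|a_1\|^2\ge\|a_0\|^2/(2+1/\gamma)\ge\frac23\gamma\|a_0\|^2$. The claim follows. ∎

*Proof of i).* Suppose the broadcast is held at $Y$, and put $U_Y:=\nabla\Phi(Y)$. Then (6.3) reads
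$$(X^{k+1}-Y)+(U^{k+1}-U_Y)=U^k-U_Y.$$
Cocoercivity and monotonicity give
$$\begin{aligned}\|U^{k+1}-U_Y\|&\le\tfrac\beta{1+\beta}\|U^k-U_Y\|,\\ \|X^{k+1}-Y\|^2+\|U^{k+1}-U_Y\|^2&\le\|U^k-U_Y\|^2.\end{aligned} \tag{6.8}$$

Take $Y=Y^3$. By (6.4) and (6.5),
$$\|U^2-U_Y\|\le\beta\|X^2-Y\|=\beta\|z_1-z_2\|\le\beta\|z_0\|.$$
Hence, by (6.8) and the choice of $k_0$,
$$e':=\|z_{k_0}-Y^3-v(Y^3)\|\le\beta\Big(\frac\beta{1+\beta}\Big)^{k_0-3}\|z_0\|\le\frac\gamma{48}\|z_0\|.$$

Now let $z_0$ be arbitrary, let $a$ be any consensus vector, and put $e:=\|z_0-a-v(a)\|$. Then $\|z_0\|\le2\|a\|+e$. Lemma 6.1 and nonexpansiveness give $\|Y^3\|\le(1-\gamma/3)\|a\|+e$. Therefore
$$\|Y^3\|+2e'\le(1-\gamma/4)(\|a\|+2e). \tag{6.9}$$
For the first burst take $a=X^0$, so that $e=0$. For each later burst take $a$ to be the preceding broadcast. Iterating (6.9) proves i).

*Proof of ii).* At any aggregation, both $\|Y\|$ and $\|X-Y\|$ are at most $(1+\beta)\|X\|$. By (6.8), one round and its local updates thus multiply $\|X\|$ by at most $(1+\beta)^2$.

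Start with $\|X\|=1$. A burst begins after at most two rounds. At that time $\|z\|\le(1+\beta)^5$. The same bound holds for all broadcasts up to and including the first one of this burst.

Apply (6.9) repeatedly, starting with $a=0$. This gives $\|z\|\le4(1+\beta)^5$ at the start of every burst. By (6.5), this also bounds the second and third broadcasts of each burst, and the norm of $X$ at its third aggregation. The first broadcast of the next burst is at most $(1+\beta)^3$ times this bound. ∎

### 6.2 Proofs of the theorems in Section 4

In this subsection assume $D\ge8$ and $\rho\ge2$; smaller $\rho$ will be covered by (6.2). Put $\Gamma:=3+\ln D$.

Consider Example 2.2 on a window $I=(s,t]$ of length $|I|:=t-s$, started from $x^0=(1,0)$. Put $b:=\lambda/\sigma=\rho/\nu\ge2$. By symmetry, every broadcast lies on the first axis, and we identify $y_j$ with its first coordinate.

By (6.1) and induction, just before round $j+1$ client $i$ holds the point $(y_j,0)+\sqrt\alpha(\xi_j-y_j)n_i$. Its gradient is $\lambda\sqrt\alpha\,\xi_jn_i$. Here $y_s=\xi_s=1$ and
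$$y_{j+1}=(1-\alpha)y_j-\alpha(b-1)\xi_j,\qquad\xi_{j+1}=d_{j+1}\xi_j+(1-d_{j+1})y_{j+1}, \tag{6.10}$$
with $d_j:=(1+1/b)^{-K_j}$.

Let $p_I(\nu,\alpha):=y_t$. This is a polynomial in $\alpha$ of degree at most $|I|$, with $p_I(\nu,0)=1$. Define
$$\ell_I:=\ln\max\{|p_I(\nu,\alpha)|:(\nu,\alpha)\text{ satisfies (2.2)}\}.$$
Thus some instance of Example 2.2 has error ratio $e^{\ell_I}$ on $I$.

We also evaluate the polynomial at negative $\alpha$. For $\nu\in[4/D,1]$ and $\omega\ge0$, set
$$G_I(\nu,\omega):=\ln p_I(\nu,-\omega^2),\qquad H_I(\omega):=\max_{4/D\le\nu\le1}G_I(\nu,\omega),$$
$$S_I(\nu):=|I|+\max_{\nu\le\omega\le1}\frac{H_I(\omega)}\omega .$$

Two facts follow from (6.10).

**(F1)** As a polynomial in $-\alpha$, $p_I$ has nonnegative coefficients. Hence $G_I$ is nonnegative and nondecreasing in $\omega$, and $\ln|p_I(\nu,\alpha)|\le G_I(\nu,\sqrt{|\alpha|})$. For $\omega\ge1$, also $G_I(\nu,\omega)\le G_I(\nu,1)+2|I|\ln\omega$.

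**(F2)** For $\alpha\le0$, the recursion has nonnegative coefficients, and $0<\xi_j\le y_j\le y_{j+1}$. Since $(y_j,\xi_j)\le y_j(1,1)$, the increase of $\ln y$ over a subwindow $J$ is at most $G_J$. Hence $G$, $H$ and $S$ are subadditive over consecutive windows.

The first lemma compares all curvatures with a single one.

**Lemma 6.2.** *Let $\nu\in[4/D,1]$ and $0<\omega\le1$.*

*i) If $\omega^2\rho/\nu\ge1$, then $H_I(\omega)\le5\Gamma\,G_I(\nu,\omega)$.*

*ii) Let $T\ge1$ be an integer with $\omega^2\le1/T\le\omega^2\rho/\nu$. Suppose $N\ge1$ and $H_J(\omega)\le N$ for all windows $J\subseteq I$ with $|J|\le T$. Then*
$$H_I(\omega)\le N\big(1+15\,G_I(\nu,\omega)\big).$$

*Proof.* Run (6.10) with $\alpha=-\theta$, where $\theta:=\omega^2$. Put $\bar r:=\theta(b-1)$ and $r_j:=\bar r\xi_j/y_j\in(0,\bar r]$. Then
$$G_I(\nu,\omega)=\sum_{j=s}^{t-1}\ln(1+\theta+r_j), \tag{6.11}$$
$$r_{j+1}=d_{j+1}r_j'+(1-d_{j+1})\bar r,\qquad\text{where}\quad\frac1{r_j'}:=\frac{1+\theta}{r_j}+1. \tag{6.12}$$
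Fix any $\tilde\nu\in[4/D,1]$, and mark the corresponding quantities with a tilde. Let
$$A:=\frac b{b-1}=1+\frac\theta{\bar r}\le2.$$
We claim that
$$\frac1{r_j}\le\frac A{\tilde r_j}+\frac1{\bar r}\qquad\text{for all }j. \tag{6.13}$$

This holds for $j=s$, since $r_s=\bar r$. If it holds for $j$, then
$$\frac1{r_j'}\le\frac{A(1+\theta)}{\tilde r_j}+\frac{1+\theta}{\bar r}+1=\frac A{\tilde r_j'}+\frac1{\bar r}.$$
For $0<r<\bar r$, define
$$\psi(r):=\Big(\frac1r-\frac1{\bar r}\Big)^{-1}=\frac{\bar r^2}{\bar r-r}-\bar r.$$
The last inequality says that $A\psi(r_j')\ge\tilde r_j'$.

Write $K=K_{j+1}$. We have $\bar r-r_{j+1}=d_{j+1}(\bar r-r_j')$ and $1/d_{j+1}\ge1+K/b$. Therefore
$$\psi(r_{j+1})=\frac{\psi(r_j')+\bar r}{d_{j+1}}-\bar r\ge\psi(r_j')+\frac{\bar rK}b=\psi(r_j')+\frac{\theta K}A.$$
On the other hand, $1-\tilde d_{j+1}\le K/(1+\tilde b)$ gives $\tilde r_{j+1}\le\tilde r_j'+\theta K$. Thus $A\psi(r_{j+1})\ge\tilde r_{j+1}$, which is (6.13) for $j+1$.

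Since $1/\bar r=A/(\theta b)$, inequality (6.13) implies
$$r_j\ge\tfrac14\min\{\tilde r_j,\theta b\},\qquad\text{where }\theta b=\omega^2\rho/\nu. \tag{6.14}$$
In particular,
$$\tilde r_j\le\theta b\quad\Longrightarrow\quad\ln(1+\theta+\tilde r_j)\le4\ln(1+\theta+r_j). \tag{6.15}$$

i) Suppose $\tilde r_j>\theta b$. Then $r_j\ge\theta b/4\ge1/4$, and $\tilde r_j\le\theta\tilde b\le\theta bD/4\le Dr_j$. Since $\ln(5/4)>1/5$,
$$\ln(1+\theta+\tilde r_j)\le\ln D+\ln(1+\theta+r_j)\le(1+5\ln D)\ln(1+\theta+r_j).$$
Combine this with (6.15), sum over $j$, and maximize over $\tilde\nu$.

ii) Scan the indices $j=s,\ldots,t-1$ in order. If $\tilde r_j\le1/T$, apply (6.15) and move to the next index. Otherwise form the block $\{j,\ldots,j+T-1\}$, cut off at $t-1$, and continue after it. By (F2), each block contributes at most $N$ to the sum (6.11) for $\tilde\nu$.

At the start of a block, $r_j\ge1/(4T)$ by (6.14). Also $r_{i+1}\ge r_i'$ for every $i$. So (6.12) gives, within the block,
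$$1/r_{j+i}\le(1+\theta)^i(4T+i)\le5eT\le14T.$$
A complete block therefore contributes at least $T\ln(1+1/(14T))\ge1/15$ to $G_I(\nu,\omega)$. At most one block is incomplete. It follows that $G_I(\tilde\nu,\omega)\le15N\,G_I(\nu,\omega)+N$. ∎

The second lemma connects negative $\alpha$ with the admissible range (2.2).

**Lemma 6.3.** *For every window $I$ and every $\nu\in[4/D,1]$:*

*i) $G_I(\nu,\omega)\le\ell_I^++2\Gamma\omega\,S_I(\nu)$ whenever $\omega^2\ge\nu/D$.*

*ii) $\ell_I\ge-3\Gamma\sqrt{\nu/D}\;S_I(\nu)$.*

*iii) $S_I(1)\le|I|+5\Gamma(\ell_I^++4|I|)$.*

*Proof.* For a nonzero polynomial $g$ and $h>0$, the Poisson inequality states that
$$\ln|g(\mathrm ih)|\le\frac1\pi\int_{\mathbb R}\frac{h\ln|g(x)|}{h^2+x^2}\,dx.$$
Indeed, equality holds for a linear factor whose root lies in the closed lower half-plane. Reflecting the root upwards preserves the right side and does not increase the left side.

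Apply this to the even polynomial $g(x):=p_I(\nu,\nu/D+x^2)$, with $h^2:=\omega^2+\nu/D$. The left side is then $G_I(\nu,\omega)$.

For $|x|\le\nu/2$, the number $\nu/D+x^2$ satisfies (2.2), so $\ln|g(x)|\le\ell_I$. For $|x|\ge\nu/2$, that number is at most $4x^2$, so $\ln|g(x)|\le G_I(\nu,2|x|)$ by (F1). Moreover,
$$\int_\nu^\infty\frac{G_I(\nu,u)}{u^2}\,du\le S_I(\nu)\Big(\int_\nu^1\frac{du}u+\int_1^\infty\frac{1+2\ln u}{u^2}\,du\Big)\le\Gamma S_I(\nu).$$
Consequently,
$$G_I(\nu,\omega)\le\ell_I\cdot\frac2\pi\arctan\frac\nu{2h}+\frac4\pi\,h\,\Gamma S_I(\nu). \tag{6.16}$$

For i), use $h\le\sqrt2\,\omega$ and $4\sqrt2/\pi<2$.

For ii), we may assume $\ell_I<0$. Take $\omega=0$, so that the left side of (6.16) vanishes. Now $h=\sqrt{\nu/D}\le\nu/2$, so the coefficient of $\ell_I$ is at least $1/2$. The claim follows from $8/\pi<3$.

For iii), note that $|p_I(1,\alpha)|\le e^{\ell_I}$ on $[1/4,1/2]$. The increasing affine map from this interval onto $[-1,1]$ sends $-1$ to $-11$. Chebyshev's bound on the growth of a polynomial outside an interval gives $p_I(1,-1)\le22^{|I|}e^{\ell_I}$. Hence $G_I(1,1)\le\ell_I^++4|I|$. Now apply Lemma 6.2 i) with $\nu=\omega=1$. ∎

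#### 6.2.1 Proof of Theorem 4.1

Let $B:=D^{1/3}$. If $\rho<B$, the claim follows from (6.2) for large $D$. So assume $\rho\ge B$, and let $I=(0,R]$. We may also assume $\ell_I\le0$, since otherwise $E(0,R)>1$.

Let $\nu\in[1/B,1]$ and $\sqrt{\nu/B}\le\omega\le\nu$. Then $\omega^2\rho/\nu\ge1$ and $\omega^2\ge\nu/D$. Lemmas 6.2 i) and 6.3 i) give $H_I(\omega)\le10\Gamma^2\omega S_I(\nu)$. Hence
$$S_I\big(\sqrt{\nu/B}\big)\le11\Gamma^2S_I(\nu).$$

By Lemma 6.3 iii), $S_I(1)\le11\Gamma^2R$. Iterating from $\nu=1$, we obtain
$$S_I(\nu_j)\le(11\Gamma^2)^{j+1}R\qquad\text{for }\nu_j:=B^{-1+2^{-j}}.$$
Lemma 6.3 ii) at $\nu_j$ now yields
$$\ell_I\ge-3\Gamma(11\Gamma^2)^{j+1}D^{-2/3+2^{-j}/6}\,R.$$
Fix $j$ with $2^{-j}\le\eta$. Since $\Gamma=3+\ln D$, the right side is at least $-RD^{-2/3+\eta}$ once $D$ exceeds a threshold depending only on $\eta$. ∎

#### 6.2.2 Proof of Theorem 4.2

Put
$$B:=\lfloor D^{\eta/3}\rfloor,\qquad c:=\eta\,2^{-5-4/\eta},\qquad\ell:=D^c.$$
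Take $D$ so large that $B\ge\max\{4,D^{\eta/4}\}$ and $\ell\ge\max\{\Gamma,1222\}$. If $\rho<B^2$, then (6.2) gives alternative i) for large $D$. So assume $\rho\ge B^2$, and suppose that alternative ii) fails. Then $\ell_I\le\ell$ for every window $I\subseteq(0,R]$.

For integers $1\le T\le D/4$, let $N(T)$ be the smallest number, at least $1$, such that
$$S_I(1/T)\le T\,N(T)\qquad\text{for all windows }I\subseteq(0,R]\text{ with }|I|\le T.$$
Lemma 6.3 iii) gives $N(1)\le26\ell^2$. We claim that
$$N(BT)\le47\ell\,N(T)^2\qquad\text{whenever }B^2T\le D. \tag{6.17}$$

Write $N=N(T)$ and $\nu=1/T$, and let $|I|\le BT$. Splitting $I$ into at most $B$ windows of length at most $T$ gives $S_I(\nu)\le BTN$. It remains to bound $H_I(\omega)/\omega$ for $1/(BT)\le\omega\le1/T$.

For such $\omega$, we have $\omega^2\ge\nu/D$ and $\omega BT\ge1$. Lemma 6.3 i) gives
$$G_I(\nu,\omega)\le\ell+2\Gamma\omega BTN\le3\ell N\,\omega BT.$$
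Since $\rho\ge B^2$, we also have $\omega^2\le1/T\le\omega^2\rho/\nu$. Moreover, for $J\subseteq I$ with $|J|\le T$,
$$H_J(\omega)\le H_J(1/T)\le S_J(1/T)/T\le N.$$
Lemma 6.2 ii) therefore gives $H_I(\omega)\le46\ell N^2\omega BT$. Hence $S_I(1/(BT))\le47\ell N^2BT$, which proves (6.17).

Let $T=B^j$ be the first power of $B$ with $B^2T>D$. Then $D/B^2<T\le D/B$ and $j\le4/\eta$. By (6.17), the quantity $47\ell N$ is at most squared at each step, and initially $47\ell N(1)\le\ell^4$. Thus
$$3\Gamma N(T)\le47\ell N(T)\le\ell^{\,2^{j+2}}\le D^{\eta/8}.$$

Finally, split $(0,R]$ into $\lceil R/T\rceil$ windows of length at most $T$. This gives $S_{(0,R]}(1/T)\le(R+T)N(T)$. By Lemma 6.3 ii),
$$\ell_{(0,R]}\ge-D^{\eta/8}\,\frac{R+T}{\sqrt{TD}}\ge-D^{\eta/8}\Big(\frac{BR}D+\frac1{\sqrt B}\Big).$$
We have $D^{\eta/8}B\le D^\eta$, and $D^{\eta/8}/\sqrt B\le\ln2$ for large $D$. Hence $\ell_{(0,R]}\ge-R/D^{1-\eta}-\ln2$, which is alternative i). ∎
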